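\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\T}{\top}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\liml}{\xrightarrow{\ \mathcal{L}\ }}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[The Durbin-Watson statistic in adaptive tracking]
{Uniform asymptotics for the Durbin-Watson statistic and optimal detection of serial correlation in adaptive tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

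\begin{abstract}
For ARX processes of order $p$ in adaptive tracking, the Durbin-Watson statistic is known to be asymptotically normal when the serial correlation $\rho$ is fixed and nonzero, or when the control is persistently excited. We prove one central limit theorem which holds uniformly over $|\rho|\leq r<1$ and over bounded reference trajectories, under a moment of order $>2$. Its explicit normalization describes the whole transition from the rate $\sqrt n$ to the rate $\sqrt{\log n}$, and it gives a uniformly valid test. We then determine which values of $\rho$ can be told apart by any controller with a given energy budget, and we attain this limit without changing the control law. In particular, with logarithmic regret, a Durbin-Watson statistic built on constrained residuals detects correlations of order $n^{-1/(2p+2)}$ with the best possible asymptotic power for Gaussian noise.
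\end{abstract}

\maketitle

\section{Introduction and Motivation}

The statistic of Durbin and Watson \cite{DW} is the classical tool for deciding whether the errors of a regression are serially correlated. Its behavior changes when the regressors include past outputs. This case was treated by Durbin \cite{Durbin} and, by martingale methods, by Bercu and Pro\"ia \cite{BP}. Under feedback control the input also depends on the past errors. The basic model is then, for $n\geq0$,
\begin{equation}\label{ARX}
X_{n+1}=\sum_{k=1}^p\theta_kX_{n-k+1}+U_n+\veps_{n+1},
\qquad \veps_{n+1}=\rho\veps_n+V_{n+1},
\end{equation}
where $(V_n)$ is a martingale difference sequence and the control $U_n$ is chosen so that $X_n$ follows a reference trajectory $(x_n)$.

Bercu, Portier and V\'azquez \cite{BPV1} studied \eqref{ARX} under the least squares control of \AA str\"om and Wittenmark \cite{AW}. Their main theorem states that the Durbin-Watson statistic $\wh D_n$ satisfies
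\begin{equation}\label{OLD}
\sqrt n\bigl(\wh D_n-2(1-\rho)\bigr)\liml\cN(0,4\tau^2).
\end{equation}
It requires a fixed $\rho\neq0$, a reference of energy $o(n)$ and a conditional moment of order $>4$. The variance $\tau^2$ grows like $\rho^{-2p-2}$ at the origin, so nothing is obtained for absent or weak correlation. In \cite{BPV2}, the same authors reach $\rho=0$ by adding a persistent excitation to the control, at the price of a tracking regret linear in $n$.

More recently, Liu \cite{Liu} analyzed the least squares regulator with unknown input gain. He showed that the adaptation itself produces information of order $\log n$ on the common scale of the coefficients, and he deduced consistency and asymptotic normality for every bounded reference. His results concern a fixed plant satisfying the coprimeness and degree conditions of Guo \cite{Guo}, which fail for the regression \eqref{REG} below when $\rho=0$. To our knowledge, neither a uniform theory nor a lower bound for the detection of $\rho$ is available.

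Our first goal is to replace \eqref{OLD} by a theorem which is uniform in $\rho$ and in the reference, for the same control and the same statistic. For the zero reference, it says that $(\wh D_n-2(1-\rho))/(2s_n)$ is asymptotically standard normal, uniformly over $|\rho|\leq r<1$, where
\begin{equation}\label{SZERO}
s_n^2=\frac{\rho^{2p}(1-\rho^2)(1-\rho^{2p+2})}{n}
+\frac{\bigl(1-(p+1)\rho^{2p}(1-\rho^2)\bigr)^2}{n\rho^{2p+2}/(1-\rho^2)+(p+1)\log n}.
\end{equation}
The resulting test of $\rho=0$ detects correlations of order $n^{-1/(2p+4)}$. Our second goal is to find the best that any controller and any test can do. If the controller may spend a regret $E_n$, the smallest detectable correlation is of order
\begin{equation}\label{BOUNDARY}
\min\bigl(n^{-1/(2p+2)},\,E_n^{-1/2}\bigr).
\end{equation}
We obtain the corresponding boundary around every value of $\rho$, and the exact optimal power at the origin when $E_n=o(n^{1/(p+1)})$.

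Several ideas come from earlier work. The stability estimate is a uniform version of the argument of Guo and Chen \cite{GC}. The energy identity and the logarithm law for prediction errors go back to Lai and Wei \cite{LW} and Wei \cite{Wei}. Our lower bound on the information adapts the comparison of time scales in \cite[Lemma 4.3]{Liu}. Proving uniformity along drifting parameters is standard in weak identification \cite{AC}. The constrained fit is that of Cochrane and Orcutt \cite{CO}, and the associated test is of the common factor type \cite{Sargan1}. Slow rates caused by a singular information matrix appear in Sargan \cite{Sargan2}, and limit laws depending on a parity appear in Rotnitzky, Cox, Bottai and Robins \cite{RCBR} for independent observations.

Section 2 describes the procedure and the assumptions. Section 3 deals with the least squares estimator and Section 4 with the Durbin-Watson statistic. The optimal procedures and the lower bounds are in Section 5, and Section 6 compares some variances. The proofs are collected in four appendices.

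\section{Estimation and Adaptive Control}

Set $\varphi_n=(X_n,\ldots,X_{n-p+1})^\T$, $\psi_n=(X_n,\ldots,X_{n-p})^\T$ and $\Phi_n=(\psi_n^\T,U_{n-1})^\T$. The initial state is $\Phi_0$, and $\veps_0=X_0-\theta^\T\varphi_{-1}-U_{-1}$. Eliminating $(\veps_n)$ from \eqref{ARX} gives
\begin{equation}\label{REG}
X_{n+1}=\vartheta^\T\Phi_n+U_n+V_{n+1},
\end{equation}
where
$$\vartheta=\vartheta(\theta,\rho)=(\theta_1+\rho,\ \theta_2-\rho\theta_1,\ \ldots,\ \theta_p-\rho\theta_{p-1},\ -\rho\theta_p,\ -\rho)^\T.$$
We keep the estimator and the control of \cite{BPV1}. With $S_n=\rI+\sum_{k=0}^{n-1}\Phi_k\Phi_k^\T$, they are
\begin{equation}\label{CONTROL}
\wh\vartheta_{n+1}=\wh\vartheta_n+S_{n+1}^{-1}\Phi_n\bigl(X_{n+1}-U_n-\wh\vartheta_n^{\,\T}\Phi_n\bigr),
\qquad U_n=x_{n+1}-\wh\vartheta_n^{\,\T}\Phi_n.
\end{equation}
The estimators of $\rho$ and $\theta$ are also those of \cite{BPV1}. With $\wh\theta_{n,0}=-1$, they are
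\begin{equation}\label{EST}
\wh\rho_n=-\wh\vartheta_{n,p+2},\qquad
\wh\theta_{n,j+1}=\wh\vartheta_{n,j+1}+\wh\rho_n\wh\theta_{n,j}\quad(0\leq j<p).
\end{equation}
We estimate the variance of the noise by $\wh\sigma_n^2=n^{-1}\sum_{k=1}^n(X_k-x_k)^2$.

Fix $p\geq1$, $\sigma>0$, $0<r<1$, $a>2$ and $B<\infty$. A \emph{configuration} consists of
\begin{itemize}
\item parameters such that $|\theta|\leq B$ and $|\rho|\leq r$;
\item deterministic $\Phi_0$, $\wh\vartheta_0$ and $x_1,x_2,\ldots$, each of norm at most $B$;
\item a sequence $(V_n)$ adapted to a filtration $(\cF_n)$ such that, almost surely,
$$\dE[V_{n+1}|\cF_n]=0,\qquad\dE[V_{n+1}^2|\cF_n]=\sigma^2,\qquad\dE[|V_{n+1}|^a|\cF_n]\leq B.$$
\end{itemize}
Let $\cM$ be the class of all configurations. There is no loss in assuming $a<4$. Bounded references which are independent of the noise are covered by conditioning, and so are bounded probing signals, which simply add to $x_n$.

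We say that a limit or an estimate in probability holds \emph{uniformly} if it holds for every sequence of configurations in $\cM$, the $n$th one being run up to time $n$. In particular, $\rho$ and the reference may depend on $n$.

\section{Uniform Asymptotic Normality}

Vectors of $\dR^{p+1}$ are indexed from $0$ to $p$. Put
$$u=(1,\rho,\ldots,\rho^p)^\T,\qquad w(t)=(t^p,\ldots,t,1)^\T,\qquad \xi_k=(x_k,\ldots,x_{k-p})^\T,$$
with $x_k=0$ for $k\leq0$. The reference enters our results through
\begin{equation}\label{DEFG}
\Gamma_n=\frac1{n\sigma^2}\sum_{k=0}^{n-1}\xi_k\xi_k^\T,\qquad G_n=(\rI+\Gamma_n)^{-1},\qquad E_n=\log n+\sum_{k=1}^{n-1}x_k^2.
\end{equation}
The central quantity is
\begin{equation}\label{INFO}
\cI_n=\frac{n\rho^{2p+2}}{1-\rho^2}+n\,u^\T(\rI-G_n)u+(p+1)\log n,
\end{equation}
which is of the same order as $n\rho^{2p+2}+E_n$. Its three terms are the information supplied by the correlation, by the reference, and by the learning errors of the controller.

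Denote by $P_n=\rI+\sum_{k=0}^{n-1}\psi_k\psi_k^\T$ the upper left block of $S_n$, and by $H_n=\det S_n/\det P_n$ its Schur complement.

\begin{lem}\label{L-KEY}
We have, uniformly,
$$\frac{P_n}{n\sigma^2}=\rI+\Gamma_n+o_P(1),\qquad\frac{H_n}{\sigma^2\cI_n}=1+o_P(1),\qquad\wh\sigma_n^2=\sigma^2+o_P(1).$$
Moreover, the regret satisfies $\sum_{k=1}^n(X_k-x_k-V_k)^2=O_P(\log n)$ uniformly.
\end{lem}

\begin{thm}\label{T-LS}
We have, uniformly, $|\wh\theta_n-\theta|=O_P(\cI_n^{-1/2})$ and
$$\sqrt{\cI_n}\,(\wh\rho_n-\rho)\liml\cN(0,1).$$
\end{thm}
\begin{proof}
Both results are established in Appendix B, from the bounds of Appendix A.
\end{proof}

\section{On the Durbin-Watson Statistic}

For $\theta'\in\dR^p$, define the residuals $\veps_k(\theta')=X_k-U_{k-1}-\varphi_{k-1}^\T\theta'$ and
$$D_n(\theta')=\frac{\sum_{k=1}^n(\veps_k(\theta')-\veps_{k-1}(\theta'))^2}{\sum_{k=0}^n\veps_k(\theta')^2}.$$
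The Durbin-Watson statistic is $\wh D_n=D_n(\wh\theta_n)$. Taking $X_0$ as the initial residual, as in \cite{BPV1}, changes it only by $O_P(1/n)$. Let $D=2(1-\rho)$, $h=(1-\rho^2)\rho^pw(\rho)$ and
\begin{equation}\label{DEFS}
s_n^2=\frac{h^\T G_nh}{n}+\frac{(1-h^\T G_nu)^2}{\cI_n}.
\end{equation}
Writing $\wh h_n$ and $\wh u_n$ for $h$ and $u$ evaluated at $\wh\rho_n$, we estimate $s_n^2$ by
$$\wh s_n^{\,2}=\wh\sigma_n^2\Bigl(\wh h_n^\T P_n^{-1}\wh h_n+\frac{(1-n\wh\sigma_n^2\,\wh h_n^\T P_n^{-1}\wh u_n)^2}{H_n}\Bigr).$$
From now on, $N$ is a standard normal variable. Our main result is the following.

\begin{thm}\label{T-DW}
The product $s_n^2\cI_n$ stays between two positive constants on $\cM$, and
\begin{equation}\label{MAIN}
\lim_{n\to\infty}\ \sup_{\cM}\ \sup_{z\in\dR}\ \Bigl|\dP\Bigl(\frac{\wh D_n-D}{2s_n}\leq z\Bigr)-\dP(N\leq z)\Bigr|=0.
\end{equation}
In addition, $\wh s_n/s_n=1+o_P(1)$ uniformly, so that \eqref{MAIN} also holds with $\wh s_n$ in place of $s_n$.
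\end{thm}

\begin{rem}
If $\rho\neq0$ is fixed and $E_n=o(n)$, then $ns_n^2$ converges to
\begin{equation}\label{TAU}
\tau^2=\rho^{2p}(1-\rho^2)(1-\rho^{2p+2})+\frac{1-\rho^2}{\rho^{2p+2}}\bigl(1-(p+1)\rho^{2p}(1-\rho^2)\bigr)^2.
\end{equation}
This is a rearrangement of the variance in \cite{BPV1}, so we recover \eqref{OLD} without the fourth moment. If $\rho=0$ and $(x_n)$ is a bounded white probing signal of variance $\sigma_x^2$, then $ns_n^2\to1+\sigma^2/\sigma_x^2$, as in \cite{BPV2}. If $\rho=0$ and the reference vanishes, then
$$\sqrt{\log n}\,(\wh D_n-2)\liml\cN\Bigl(0,\frac4{p+1}\Bigr).$$
In one respect \cite{BPV1} is more general: it allows predictable references of energy $o(n)$, which may depend on the past noise. We do not treat those.
\end{rem}

To test $\mathcal H_0:\rho=\rho_0$ against $\mathcal H_1:\rho\neq\rho_0$, where $\rho_0=0$ is now allowed, we use
$$T_n(\rho_0)=\frac{(\wh D_n-2(1-\rho_0))^2}{4\wh s_n^{\,2}}.$$

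\begin{thm}\label{T-TEST}
For every $z>0$,
$$\lim_{n\to\infty}\ \sup_{\cM}\ \sup_{|\rho_0|\leq1}\ \Bigl|\dP\bigl(T_n(\rho_0)>z^2\bigr)-\dP\Bigl(\Bigl|N+\frac{\rho-\rho_0}{s_n}\Bigr|>z\Bigr)\Bigr|=0.$$
Hence the test based on the $\chi^2_1$ quantile has the nominal asymptotic level uniformly. Its power tends to one if and only if $(\rho-\rho_0)^2(n\rho^{2p+2}+E_n)\to\infty$.
\end{thm}
\begin{proof}
See Appendix C for Theorems \ref{T-DW} and \ref{T-TEST}.
\end{proof}

\begin{rem}
The new normalization is necessary even if $\rho_0=0$ is excluded. The test of \cite{BPV1} replaces $\wh s_n^{\,2}$ by $\tau^2/n$, evaluated at the first autocorrelation of the residuals. Take the zero reference and $\rho=\rho_0=1/n$. By Theorem \ref{T-DW}, this autocorrelation is of exact order $(\log n)^{-1/2}$ in probability, so that test statistic is of order $n/(\log n)^{p+2}$. The size of that test over $0<|\rho_0|\leq r$ therefore tends to one.
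\end{rem}

\section{Optimal Detection of Serial Correlation}

The vector $\vartheta$ has $p+2$ coordinates but depends on $p+1$ parameters, and \eqref{EST} ignores the resulting constraint. When $\rho$ is small and the reference is weak, this constraint carries most of the information. We leave the control \eqref{CONTROL} unchanged and define, for $|t|\leq1$,
\begin{equation}\label{DEFK}
K_n(t)=\frac1{\wh\sigma_n^2}\min_{\theta'\in\dR^p}\bigl(\wh\vartheta_n-\vartheta(\theta',t)\bigr)^\T S_n\bigl(\wh\vartheta_n-\vartheta(\theta',t)\bigr).
\end{equation}
This is a linear least squares problem for each $t$. We also set
$$\cJ_n(t)=\cI_n+n\frac{(w(t)^\T G_nu)^2}{w(t)^\T G_nw(t)}$$
and we introduce the distance $d_n$ given by
\begin{equation}\label{DIST}
d_n(\rho,t)^2=E_n(\rho-t)^2+n(\rho^{p+1}-t^{p+1})^2+n(\rho^{p+2}-t^{p+2})^2.
\end{equation}
Let $\chi_2^2(\lambda)$ be a chi-square variable with two degrees of freedom and noncentrality $\lambda$.

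\begin{thm}\label{T-K}
For every $z>0$,
$$\lim_{n\to\infty}\ \sup_{\cM}\ \sup_{|\rho_0|\leq1}\ \Bigl|\dP\bigl(K_n(\rho_0)>z\bigr)-\dP\Bigl(\chi_2^2\bigl((\rho-\rho_0)^2\cJ_n(\rho_0)\bigr)>z\Bigr)\Bigr|=0.$$
The noncentrality lies between two positive constant multiples of $d_n(\rho,\rho_0)^2$. Hence the test based on $K_n(\rho_0)$ has the nominal asymptotic level uniformly, and its power tends to one if and only if $d_n(\rho,\rho_0)\to\infty$.
\end{thm}

Now let $(\theta_n^*,\rho_n^*)$ be a measurable minimizer of the quadratic form in \eqref{DEFK} over $\dR^p\times[-1,1]$. The \emph{constrained Durbin-Watson statistic} is $D_n^*=D_n(\theta_n^*)$. Denote by $p^*$ the odd number among $p+1$ and $p+2$.

\begin{thm}\label{T-STAR}
The following statements hold along every sequence of configurations.
\begin{enumerate}
\item[(i)] We have $d_n(\rho,1-D_n^*/2)=O_P(1)$. In particular,
\begin{equation}\label{RATE}
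D_n^*-D=O_P\bigl(\min(n^{-1/(2p^*)},E_n^{-1/2})\bigr).
\end{equation}
\item[(ii)] If $\liminf\cI_n/n>0$, then $\sqrt{\cJ_n(\rho)}\,(D_n^*-D)\liml\cN(0,4)$. Moreover, we always have $1/\cJ_n(\rho)\leq s_n^2$.
\item[(iii)] If $E_n=o(n^{1/(p+1)})$ and $n^{1/(2p+2)}\rho\to y\in\dR$, then
$$\sqrt n\Bigl(1-\frac{D_n^*}2\Bigr)^{p+1}\liml
\begin{cases}y^{p+1}+N&\text{if $p$ is even,}\\ \max(y^{p+1}+N,0)&\text{if $p$ is odd.}\end{cases}$$
\end{enumerate}
\end{thm}

We now turn to the lower bounds. A \emph{controller} is any rule, possibly depending on the horizon $n$, which computes $U_k$ from the past inputs, the outputs up to time $k$ and an independent random seed. Let $\dP^n_{\theta,\rho}$ be the law of the seed and of the data up to time $n$, for a given $\Phi_0$. In the next theorem, and in the distance \eqref{DIST} used there, $(E_n)$ is any sequence with $1\leq E_n=O(n)$.

\begin{thm}\label{T-LOW}
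Assume that the $V_k$ are independent with distribution $\cN(0,\sigma^2)$. Let $\theta,\rho,t$ depend on $n$, with $|\theta|\leq B$ and $|\rho|,|t|\leq r$. Consider any sequence of controllers such that
\begin{equation}\label{BUDGET}
\sum_{k=1}^n(X_k-V_k)^2=O_P(E_n)\qquad\text{under }\dP^n_{\theta,\rho}.
\end{equation}
There is $\theta'$, depending only on $(\theta,\rho,t)$ and satisfying $|\theta'-\theta|=O(|\rho-t|)$, with the following properties.
\begin{enumerate}
\item[(i)] The total variation distance between $\dP^n_{\theta,\rho}$ and $\dP^n_{\theta',t}$ tends to zero if $d_n(\rho,t)\to0$. Its upper limit is less than one if $d_n(\rho,t)$ is bounded.
\item[(ii)] Let $\rho=0$, $t=yn^{-1/(2p+2)}$ with $y\neq0$, and $E_n=o(n^{1/(p+1)})$. Let $\dP(N>z_\alpha)=\alpha$. Every sequence of tests of asymptotic level $\alpha$ under $\dP^n_{\theta,0}$ has asymptotic power at most $\dP(N+|y|^{p+1}>z_\alpha)$ under $\dP^n_{\theta',t}$.
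\end{enumerate}
\end{thm}
\begin{proof}
Theorems \ref{T-K}, \ref{T-STAR} and \ref{T-LOW} are proved in Appendix D.
\end{proof}

\begin{rem}
By Lemma \ref{L-KEY}, the control \eqref{CONTROL} satisfies \eqref{BUDGET} with $E_n$ as in \eqref{DEFG}. Thus, $\theta$ being unknown, $K_n$ separates two values of $\rho$ whenever some controller with the same budget and some test can do so. For $\rho_0=0$, this gives \eqref{BOUNDARY}. Taking $t=-\rho$ of the order in \eqref{RATE} keeps $d_n(\rho,t)$ bounded, so the uniform rate \eqref{RATE} is optimal as well. For the zero reference it is polynomial, whereas the uniform rate of $\wh D_n$ is only $(\log n)^{-1/2}$.
\end{rem}

\begin{rem}
Let $\alpha<1/2$ and reject $\rho=0$ when $\sqrt n(1-D_n^*/2)^{p+1}>z_\alpha$. By Theorem \ref{T-STAR}(iii), this test attains the bound of Theorem \ref{T-LOW}(ii) for all $y\neq0$ if $p$ is odd, and for all $y>0$ if $p$ is even. In the latter case the opposite tail deals with $y<0$. Consequently, no excitation of energy $o(n^{1/(p+1)})$ improves on the asymptotic power obtained with no excitation.
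\end{rem}

\section{Numerical Comparisons}

For a fixed $\rho\neq0$ and $E_n=o(n)$, Theorem \ref{T-STAR}(ii) replaces the variance $4\tau^2$ in \eqref{OLD} by $4\tau_*^2$, where
$$\frac1{\tau_*^2}=\frac{\rho^{2p+2}}{1-\rho^2}+\frac{(p+1)^2\rho^{2p}(1-\rho^2)}{1-\rho^{2p+2}}.$$
The ratio $\tau^2/\tau_*^2$ is equivalent to $(p+1)^2/\rho^2$ at the origin. The table evaluates the two formulas; no simulation is involved.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$|\rho|$&$\tau^2$, $p=1$&$\tau_*^2$, $p=1$&$\tau^2$, $p=2$&$\tau_*^2$, $p=2$\\ \hline
0.8&0.392&0.371&0.536&0.396\\
0.5&4.86&1.13&35.5&2.23\\
0.2&511&6.43&14862&72.0\\ \hline
\end{tabular}
\end{center}
Our theorems give no speed of convergence. When $\cI_n$ is of order $\log n$, the normal approximation for $\wh D_n$ should be expected to require very large samples.

\section*{Appendix A}
\begin{center}{\small PROOFS OF THE UNIFORM BOUNDS}\end{center}
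\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lem}{0}

Fix $\beta\in(2/a,1)$, so that $\beta>1/2$. Put $\eta=(1-\beta)/2$ and $\ell_n=\log(n+3)$. Sums over $k<n$ start at $k=0$, and $\|y\|_n^2=\sum_{k<n}|y_k|^2$.

We write $Y_n\lesssim Z_n$, or in this appendix $Y_n=O(Z_n)$, if for every $\delta>0$ there is a constant $C$ such that, for every configuration,
$$\dP\bigl(|Y_n|\leq CZ_n\text{ for all }n\geq1\bigr)\geq1-\delta.$$
Only finitely many such bounds are used. We can therefore argue pathwise on one event of probability close to one. On that event, all constants, and all thresholds implicit in ``$n$ large'', are deterministic and independent of the configuration.

\subsection*{Martingale estimates}

\begin{lem}\label{L-MART}
Let $(Y_k)$ be a martingale difference sequence.
\begin{enumerate}
\item[(i)] If $1<s\leq2$, $\dE[|Y_{k+1}|^s|\cF_k]\leq C$, $(y_k)$ is adapted and $\lambda>1/s$, then $\sum_{k<n}y_kY_{k+1}\lesssim(1+\sum_{k<n}|y_k|^s)^\lambda$.
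\item[(ii)] If $\dE|Y_k|^a\leq C$, then $|\sum_{k\leq n}Y_k|^2\lesssim n\ell_n^\beta$ and $Y_n^2\lesssim n^\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), let $\omega_k=1+\sum_{j\leq k}|y_j|^s$. We have $\sum_k|y_k|^s\omega_k^{-s\lambda}\leq1/(s\lambda-1)$. By the inequalities of Burkholder and Doob, the supremum of the martingale $\sum_{k<n}\omega_k^{-\lambda}y_kY_{k+1}$ is bounded in $L^s$. Abel summation gives (i). For (ii), the same inequalities give
$$\dP\Bigl(\max_{n\leq2^i}\Bigl|\sum_{k\leq n}Y_k\Bigr|^2>z2^ii^\beta\Bigr)\leq Cz^{-a/2}i^{-a\beta/2},$$
while $\dP(Y_n^2>zn^\beta)\leq Cz^{-a/2}n^{-a\beta/2}$. Both bounds are summable.
\end{proof}

Let $\veps_n^\circ=\sum_{k=1}^n\rho^{n-k}V_k$, with $V_k=\veps^\circ_k=0$ for $k\leq0$. Put $v_n=(V_n,\ldots,V_{n-p})^\T$ and $\zeta_n=(\veps^\circ_{n-p-1},v_n^\T)^\T$. We apply (i) to $V_k^2-\sigma^2$ with $s=a/2$ and to the cross products with $s=2$, and we sum the square of $\veps_k^\circ=\rho\veps_{k-1}^\circ+V_k$. Together with (ii), this gives
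\begin{equation}\label{NOISE}
\veps_n^2+|\zeta_n|^2\lesssim n^\beta,\qquad
\sum_{k<n}\zeta_k\zeta_k^\T=n\sigma^2\operatorname{diag}\Bigl(\frac1{1-\rho^2},\rI\Bigr)+O(n^\beta).
\end{equation}

Next, let $(z_k)$ be adapted vectors and let $L_0$ be a bounded deterministic vector. Set $\Sigma_n=\rI+\sum_{k<n}z_kz_k^\T$, $L_n=L_0+\sum_{k<n}z_kV_{k+1}$, $f_k=z_k^\T\Sigma_{k+1}^{-1}z_k\in[0,1)$ and $y_k=z_k^\T\Sigma_k^{-1}L_k$. By the rank one inversion formula, the increment of $L_k^\T\Sigma_k^{-1}L_k$ is
$$f_kV_{k+1}^2+2(1-f_k)y_kV_{k+1}-(1-f_k)y_k^2.$$
Sum this identity and apply Lemma \ref{L-MART}(i) with $\lambda=\beta$ to the two martingale terms. We find first that $\sum_{k<n}(1-f_k)y_k^2\lesssim1+\sum_{k<n}f_k$, and then the energy estimate
\begin{equation}\label{ENERGY}
L_n^\T\Sigma_n^{-1}L_n+\sum_{k<n}(1-f_k)y_k^2=\sigma^2\sum_{k<n}f_k+O\Bigl(\bigl(1+\sum_{k<n}f_k\bigr)^\beta\Bigr).
\end{equation}
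Recall also that $(1-f_k)^{-1}=1+z_k^\T\Sigma_k^{-1}z_k=\det\Sigma_{k+1}/\det\Sigma_k$. In particular, $\sum_{k<n}f_k\leq\log\det\Sigma_n$.

\subsection*{A change of regressors}

Let $\kappa=(0,\theta_1+\rho,\ldots,\theta_p+\rho^p)^\T$ and
$$W_n=\veps_n-u^\T\psi_n=-U_{n-1}-\kappa^\T\psi_n.$$
The linear map $\Phi_n\mapsto(\psi_n,W_n)$ and its inverse are bounded on $\cM$. With $\wt\vartheta_n=\wh\vartheta_n-\vartheta$, we have $\wt\vartheta_n^\T\Phi_k=A_n^\T\psi_k+c_nW_k$, where
\begin{equation}\label{COORD}
c_n=\wh\rho_n-\rho,\qquad A_{n,j}=\wt\vartheta_{n,j+1}+c_n\kappa_j\quad(0\leq j\leq p).
\end{equation}
Put $R_n=1+|\kappa|^2+\|W\|_n^2$ and $b_n=P_n^{-1}(\sum_{k<n}\psi_kW_k-\kappa)$. In the coordinates $(A,c)$, the quadratic form of $S_n$ is
\begin{equation}\label{FORM}
(A+cb_n)^\T P_n(A+cb_n)+H_nc^2,
\end{equation}
and
\begin{equation}\label{SCHUR}
H_n=R_n-b_n^\T P_nb_n=\min_b\bigl(1+|b+\kappa|^2+\|W-b^\T\psi\|_n^2\bigr),
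\end{equation}
the minimum being attained at $b_n$. With $\gamma_n=\psi_n^\T P_n^{-1}\psi_n$ and $e_n=W_n-b_n^\T\psi_n$, block inversion and the ratio of determinants give
\begin{equation}\label{INCR}
\Phi_n^\T S_n^{-1}\Phi_n=\gamma_n+\frac{e_n^2}{H_n},\qquad H_{n+1}-H_n=\frac{e_n^2}{1+\gamma_n}.
\end{equation}
The normal equation $S_n\wt\vartheta_n=\wt\vartheta_0+\sum_{k<n}\Phi_kV_{k+1}$ becomes
\begin{equation}\label{NORMAL}
H_nc_n=N_n-b_n^\T M_n,\qquad A_n=m_n-c_nb_n,\qquad m_n=P_n^{-1}M_n.
\end{equation}
Here $M_n=M_0+\sum_{k<n}\psi_kV_{k+1}$ and $N_n=N_0+\sum_{k<n}W_kV_{k+1}$, with bounded deterministic $M_0$ and $N_0$. For $n\geq0$, the closed loop is therefore
$$X_{n+1}=x_{n+1}+\pi_{n+1}+V_{n+1},\qquad\pi_{n+1}=-\wt\vartheta_n^\T\Phi_n=-\mu_{n+1}-\nu_{n+1},$$
where $\mu_{n+1}=m_n^\T\psi_n$ and $\nu_{n+1}=c_ne_n$. We set $\pi_k=\mu_k=\nu_k=0$ for $k\leq0$. Then
\begin{equation}\label{PSI}
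\psi_k=v_k+\xi_k+\varpi_k\qquad\text{with}\qquad\|\varpi\|_n^2\leq C(1+\|\pi\|_n^2).
\end{equation}
Finally, let $F$ be the filter $(Fy)_n=\sum_{j=0}^p\rho^jy_{n-j}$. We have
\begin{equation}\label{WDEC}
W_n=\rho^{p+1}\veps^\circ_{n-p-1}-(F(x+\pi))_n+\iota_n,
\end{equation}
where $\iota_n=\rho^n\veps_0-\sum_{n\leq j\leq p}\rho^jX_{n-j}$ is deterministic and $\sum\iota_n^2\leq C$. The inverse of $F$ has transfer function $(1-\rho z)/(1-\rho^{p+1}z^{p+1})$. Hence, on sequences vanishing at negative times, $F$ and $F^{-1}$ have norm at most $2/(1-r)$ for every $\|\cdot\|_n$. As $\Gamma_n$ is bounded and $n\sigma^2u^\T\Gamma_nu=\|Fx\|_n^2$, it follows that
\begin{equation}\label{ORDER}
\cI_n\asymp n\rho^{2p+2}+E_n,\qquad\log n\leq\cI_n\leq Cn,
\end{equation}
where $\asymp$ means equality up to factors bounded above and below on $\cM$.

\subsection*{Stability and learning errors}

\begin{lem}\label{L-STAB}
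Let $\alpha_k=\pi_{k+1}^2/(1+\Phi_k^\T S_k^{-1}\Phi_k)$ and $q_n=M_n^\T P_n^{-1}M_n$. Then
\begin{gather}
H_nc_n^2+\sum_{k<n}\alpha_k\lesssim\ell_n,\qquad\|\pi\|_{n+1}^2+|\psi_n|^2\lesssim n^{1-\eta},\label{ST1}\\
P_n=n\sigma^2(\rI+\Gamma_n)+O(n^{1-\eta/2}),\qquad\sum_{k<n}v_k\psi_k^\T=n\sigma^2\rI+O(n^{1-\eta/2}),\label{ST2}\\
P_n^{-1}\lesssim\frac1n,\qquad q_n\lesssim\ell_n^\beta,\qquad|m_n|^2\lesssim\frac{\ell_n^\beta}n,\qquad\gamma_n\lesssim n^{-\eta},\qquad\mu_n\lesssim1.\label{ST3}
\end{gather}
\end{lem}
\begin{proof}
Let $\lambda_n=1+\log\det S_n$. By \eqref{ENERGY} with $z_k=\Phi_k$ and by \eqref{FORM}, we have $H_nc_n^2+\sum_{k<n}\alpha_k\lesssim\lambda_n$. The numbers $\delta_k=\operatorname{tr}(S_k^{-1}-S_{k+1}^{-1})$ have sum at most $p+2$, and
\begin{equation}\label{GC}
\pi_{k+1}^2\leq\alpha_k(2+\delta_k|\Phi_k|^2).
\end{equation}
Fix $n$. For $k\leq n$, let $\overline X_k$ be the maximum of $|X_{-p}|,\ldots,|X_k|$ and $C(n^{\beta/2}+\sqrt{\lambda_n})$. We choose $C$ so that this last number exceeds $|\veps_j|$ and $|x_{j+1}|+|V_{j+1}|+\sqrt{2\alpha_j}$ for all $j<n$. Since $|\Phi_k|\leq C(|\psi_k|+|\veps_k|)$, we obtain $\overline X_{k+1}\leq\overline X_k(1+C\sqrt{\alpha_k\delta_k})$. By the Cauchy-Schwarz inequality,
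$$\overline X_n\leq C\bigl(n^{\beta/2}+\sqrt{\lambda_n}\bigr)\exp\bigl(C\sqrt{\lambda_n}\bigr).$$
Thus $\lambda_n\lesssim\log(3+n\overline X_n^2)\lesssim\ell_n+\sqrt{\lambda_n}$, whence $\lambda_n\lesssim\ell_n$. As $\beta<1-\eta$, we get $\ell_n\overline X_n^2\lesssim n^{1-\eta}$, and \eqref{GC} gives \eqref{ST1}.

Next, \eqref{ST2} follows from \eqref{PSI}, \eqref{NOISE}, Lemma \ref{L-MART}(ii) for $\sum\xi_kv_k^\T$, and the Cauchy-Schwarz inequality for the terms containing $\varpi$. Together with $P_n\geq\rI$, it gives $P_n^{-1}\lesssim1/n$. Applying Lemma \ref{L-MART}(ii) to $\sum(v_k+\xi_k)V_{k+1}$ and Lemma \ref{L-MART}(i) to $\sum\varpi_kV_{k+1}$, we find $|M_n|^2\lesssim n\ell_n^\beta$. The rest of \eqref{ST3} follows, using $\mu_{n+1}^2\leq q_n\gamma_n$.
\end{proof}

\begin{lem}\label{L-MU}
We have
\begin{equation}\label{LOGLAW}
\|\mu\|_n^2=(p+1)\sigma^2\log n+O(\ell_n^\beta).
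\end{equation}
Moreover, simultaneously for all $1\leq i<n$, with $E_{i,n}=\sum_{k=i}^{n-1}x_k^2$,
\begin{equation}\label{CROSS}
\sum_{k=i}^{n-1}x_k\mu_k\lesssim\ell_n^{(3+\beta)/4}+\sqrt{E_{i,n}}+i^{-1/3}E_{i,n}.
\end{equation}
\end{lem}
\begin{proof}
We have $\gamma_k^2\lesssim k^{-1-\eta}|\psi_k|^2$ and $\|\psi\|_n^2\lesssim n$. Partial summation gives $\sum_k\ell_k\gamma_k^2\lesssim1$. Hence, with $f_k=\gamma_k/(1+\gamma_k)$,
$$\sum_{k<n}f_k=\log\det P_n+O(1)=(p+1)\log n+O(1),\qquad\sum_kf_k\mu_{k+1}^2\leq\sum_kq_k\gamma_k^2\lesssim1.$$
So \eqref{LOGLAW} follows from \eqref{ENERGY} with $z_k=\psi_k$ and from $q_n\lesssim\ell_n^\beta$.

For \eqref{CROSS}, we may discard finitely many terms since $\mu_k\lesssim1$. For $k>p$, write
\begin{equation}\label{MUDEC}
\mu_{k+1}=\sum_{j=0}^pm_{k-j-1,j}V_{k-j}+\Bigl[\sum_{j=0}^p(m_{k,j}-m_{k-j-1,j})V_{k-j}+m_k^\T\varpi_k\Bigr]+m_k^\T\xi_k.
\end{equation}
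As the reference is deterministic, each sum $\sum_kx_{k+1}m_{k-j-1,j}V_{k-j}$ is a martingale transform. The squares of its coefficients add up to $O(\ell_n^{1+\beta})$, so it is $O(\ell_n^{(3+\beta)/4})$ by Lemma \ref{L-MART}(i). Since $|m_k|\lesssim k^{-1/3}$ and the reference is bounded, the last term of \eqref{MUDEC} contributes $O(i^{-1/3}(1+E_{i,n}))$.

It remains to show that the squares of the brackets have sum $O(1)$, for they then contribute $O(\sqrt{E_{i,n}})$. By \eqref{ST1} and partial summation, $\sum|m_k|^2|\varpi_k|^2\lesssim1$. The other part of the bracket is at most $(p+1)(Y_k+\cdots+Y_{k-p})$, where $Y_l=|m_l-m_{l-1}|\,|v_l|$. From $m_{l+1}-m_l=P_{l+1}^{-1}\psi_l(V_{l+1}-\mu_{l+1})$ we obtain
$$\dE[Y_{l+1}^{a/2}|\cF_l]\lesssim z_l^{a/2},\qquad z_l=\frac{1+|\psi_l|^2+|v_l|^2}{l+1}.$$
Now $z_l\lesssim l^{-\eta}$ and $\sum_{l<n}(l+1)z_l\lesssim n$, so that $\sum z_l^{a/2}\lesssim1$. Stop the series $\sum Y_l^{a/2}$ before its compensator exceeds a constant and use Markov's inequality. This gives $\sum Y_l^{a/2}\lesssim1$. As $a/2<2$, we conclude that $\sum Y_l^2\lesssim1$.
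\end{proof}

\subsection*{Growth of the information}

\begin{lem}\label{L-GROW}
We have $\ell_n+R_n+n\rho^{2p+2}\lesssim H_n$, $c_n^2\lesssim H_n^{\beta-1}$ and $\|\pi\|_n^2\lesssim\ell_n$. Moreover, $\|\nu\|_n^2=o_P(\cI_n)$ uniformly.
\end{lem}
\begin{proof}
\emph{Step 1: two preliminary bounds.} By \eqref{WDEC}, Lemma \ref{L-MART}(ii) and the Cauchy-Schwarz inequality for the term $F\pi$,
\begin{equation}\label{INSTR}
\Bigl|\sum_{k<n}v_kW_k\Bigr|^2+\Bigl|\sum_{k<n}V_{k-p-1}\bigl(W_k-\rho^{p+1}V_{k-p-1}\bigr)\Bigr|^2\lesssim n\bigl(\ell_n^\beta+\|\pi\|_n^2\bigr).
\end{equation}
By \eqref{SCHUR}, we also have $|\sum_{k<n}v_k(W_k-\psi_k^\T b_n)|^2\lesssim nH_n$. In view of \eqref{ST2}, it follows that $n|b_n|^2\lesssim H_n+\ell_n^\beta+\|\pi\|_n^2$ for $n$ large. This bounds $R_n=H_n+b_n^\T P_nb_n$. Comparing the second term of \eqref{INSTR} with $|\sum_{k<n}V_{k-p-1}W_k|^2\lesssim nR_n$, we obtain
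\begin{equation}\label{RH}
R_n+n\rho^{2p+2}\lesssim H_n+\ell_n^\beta+\|\pi\|_n^2.
\end{equation}
Bounded values of $n$ are covered because $R_n\lesssim n$ and $H_n\geq1$. Furthermore, $N_n^2\lesssim R_n^{1+\beta}$ by Lemma \ref{L-MART}(i), and $(b_n^\T M_n)^2\leq R_nq_n$. Thus \eqref{NORMAL} gives
\begin{equation}\label{CBOUND}
c_n^2\lesssim R_n(R_n+\ell_n)^\beta H_n^{-2}.
\end{equation}

\emph{Step 2: the lower bound on $H_n$.} Let $n_1=\lfloor n^{\eta/2}\rfloor$ and $n_2=\lfloor n^\eta\rfloor$. Consider a large $n$ for which
\begin{equation}\label{SLOW}
H_n\leq\ell_n\qquad\text{and}\qquad H_n\leq(3/\eta)H_{n_1}.
\end{equation}
By \eqref{RH} and \eqref{ST1}, $R_n+n\rho^{2p+2}\lesssim n^{1-\eta}$. Therefore $|b_n|^2+\rho^{2p+2}\lesssim n^{-\eta}$ and
$$R_{n_2}\leq C+2\|W-b_n^\T\psi\|_n^2+2|b_n|^2\|\psi\|_{n_2}^2\lesssim H_n.$$
As $(R_k)$ and $(H_k)$ are nondecreasing, \eqref{CBOUND} and \eqref{SLOW} yield $c_k^2\lesssim\ell_n^\beta/H_n$ for $n_1\leq k<n_2$. By \eqref{INCR},
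$$\sum_{n_1<k<n_2}\nu_k^2\lesssim\frac{\ell_n^\beta}{H_n}(H_{n_2}-H_{n_1})\leq\ell_n^\beta.$$
Inverting $F$ in \eqref{WDEC} gives $\|x-\mu-\nu\|_{n_2}^2\lesssim R_{n_2}+n_2\rho^{2p+2}\lesssim H_n$. Consequently,
$$\sum_{n_1<k<n_2}(x_k-\mu_k)^2\lesssim H_n+\ell_n^\beta.$$
Now expand the square and use Lemma \ref{L-MU}. For $n$ large, the sum of the $x_k^2$ absorbs the last two terms of \eqref{CROSS}, up to a constant. The left-hand side is thus at least
$$\tfrac12\eta(p+1)\sigma^2\log n-C\ell_n^{(3+\beta)/4}.$$
We have shown that there are $n_0$ and $0<\epsilon\leq1/\ell_{n_0}$ such that, for every $n>n_0$,
$$H_n\geq\epsilon\ell_n\qquad\text{or}\qquad H_n>(3/\eta)H_{n_1}.$$
We may choose $n_0$ so that $\ell_n\leq(3/\eta)\ell_{n_1}$ for $n>n_0$. Since $H_n\geq1\geq\epsilon\ell_n$ for $n\leq n_0$, induction gives $H_n\geq\epsilon\ell_n$ for all $n$.

\emph{Step 3: consequences.} By \eqref{ST1} and Step 2, $c_n\lesssim1$. Then \eqref{INCR} gives $\|\nu\|_{n+1}^2\lesssim H_n$, and so $\|\pi\|_{n+1}^2\lesssim H_n$. It follows from \eqref{RH} that $R_n+n\rho^{2p+2}\lesssim H_n$, and from \eqref{CBOUND} that $c_n^2\lesssim H_n^{\beta-1}$. Next, by \eqref{WDEC} and \eqref{NOISE},
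$$e_n^2\leq2W_n^2+2R_n\gamma_n\lesssim1+n\rho^{2p+2}+\|\pi\|_{n+1}^2+R_n\lesssim H_n.$$
Hence $\Phi_n^\T S_n^{-1}\Phi_n\lesssim1$ by \eqref{INCR}, and \eqref{ST1} gives $\|\pi\|_n^2\lesssim\ell_n$. By \eqref{WDEC} and \eqref{ORDER}, we now have $H_n\leq R_n\lesssim1+\cI_n$. Finally, splitting the sum at $i=\lfloor\sqrt{\ell_n}\rfloor$,
$$\|\nu\|_n^2\lesssim H_i+\ell_i^{\beta-1}H_n\lesssim\sqrt{\ell_n}+\ell_i^{\beta-1}(1+\cI_n),$$
and the right-hand side is negligible with respect to $\cI_n$.
\end{proof}

\section*{Appendix B}
\begin{center}{\small PROOFS OF THE LEAST SQUARES RESULTS}\end{center}
\setcounter{section}{2}\setcounter{equation}{0}\setcounter{lem}{0}

From here on, we work along an arbitrary sequence of configurations and pass to subsequences when convenient. Put
$$b^\circ=G_nu-u=-\Gamma_nG_nu,\qquad Z_k=W_k-\psi_k^\T b^\circ\quad(0\leq k<n).$$
The vector $b^\circ$ is deterministic, so $Z_k$ is $\cF_k$-measurable.

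\begin{lem}\label{L-Z}
We have
$$\|Z\|_n^2=\sigma^2\cI_n+o_P(\cI_n),\qquad\sum_{k<n}\psi_kZ_k=o_P(\sqrt{n\cI_n}),\qquad\max_{k<n}Z_k^2=o_P(\cI_n).$$
\end{lem}
\begin{proof}
Let $g=(\rho^{p+1},-b^{\circ\T})^\T$, $y_k=\xi_k^\T G_nu$ and $Z_k^\circ=g^\T\zeta_k-y_k$. We have
\begin{equation}\label{IDENT}
|b^\circ|^2+\frac{\|y\|_n^2}{n\sigma^2}=u^\T(\Gamma_n^2+\Gamma_n)G_n^2u=u^\T(\rI-G_n)u,
\end{equation}
so that $n|g|^2+\|y\|_n^2\leq C\cI_n$. By \eqref{PSI} and \eqref{WDEC},
$$Z=Z^\circ+F\mu+(F\nu+\iota-\varpi^\T b^\circ).$$
By Lemma \ref{L-GROW}, the last term has norm $\|\cdot\|_n$ equal to $o_P(\sqrt{\cI_n})$. It therefore affects none of the three assertions. The third one follows at once, since $\max_{k<n}|Z_k^\circ+(F\mu)_k|^2=O_P(\cI_nn^{\beta-1}+1)$.

For any deterministic sequence $(z_k)$, computing the variance shows that $\sum_{k<n}z_k\zeta_k=O_P(\|z\|_n)$. Combined with \eqref{NOISE}, \eqref{PSI} and \eqref{IDENT}, this gives
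\begin{align*}
\|Z^\circ\|_n^2&=\sigma^2\bigl(\cI_n-(p+1)\log n\bigr)+o_P(\cI_n),\\
\sum_{k<n}\psi_kZ_k^\circ&=-n\sigma^2(b^\circ+\Gamma_nG_nu)+o_P(\sqrt{n\cI_n})=o_P(\sqrt{n\cI_n}).
\end{align*}
If $\cI_n/\log n\to\infty$, then $F\mu$ is negligible by \eqref{LOGLAW}, and the proof is complete.

Otherwise we may assume that $\cI_n=O(\log n)$. Then $\rho\to0$, $G_n\to\rI$ and $\|x\|_n^2=O(\log n)$. Hence $\|F\mu-\mu\|_n^2$ and $\|y-x\|_n^2$ are $o_P(\log n)$. In view of \eqref{LOGLAW}, it is enough to check that
$$\sum_{k<n}|\mu_k|(|\psi_k|+|\zeta_k|)=o_P(\sqrt{n\log n}),\qquad\sum_{k<n}x_k\mu_k=o_P(\log n).$$
Split the first sum at $i=\lfloor n/\log n\rfloor$ and use the Cauchy-Schwarz inequality. The part $k<i$ is $O_P(\sqrt n)$. The other part is $o_P(\sqrt{n\log n})$ because $\|\mu\|_n^2-\|\mu\|_i^2=o_P(\log n)$ by \eqref{LOGLAW}. For the second sum, apply \eqref{CROSS} with $i=\lfloor\sqrt{\ell_n}\rfloor$; the terms $k<i$ contribute $O_P(i)$.
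\end{proof}

\begin{proof}[Proof of Lemma \ref{L-KEY} and Theorem \ref{T-LS}]
The assertions on $P_n$, $\wh\sigma_n^2$ and the regret follow from \eqref{ST2}, \eqref{NOISE} and Lemma \ref{L-GROW}. Since $P_n(b_n-b^\circ)=\sum_{k<n}\psi_kZ_k-\kappa-b^\circ$, Lemma \ref{L-Z} gives
\begin{equation}\label{BN}
b_n-b^\circ=o_P(\sqrt{\cI_n/n}).
\end{equation}
By \eqref{SCHUR},
$$H_n=1+|b^\circ+\kappa|^2+\|Z\|_n^2-(b_n-b^\circ)^\T P_n(b_n-b^\circ)=\sigma^2\cI_n(1+o_P(1)).$$
Consider the martingale array $\sum_{k<n}z_{n,k}V_{k+1}/\sigma$, where
$$z_{n,k}=\frac1\sigma\begin{pmatrix}n^{-1/2}G_n^{1/2}\psi_k\\ \cI_n^{-1/2}Z_k\end{pmatrix}.$$
Lemmas \ref{L-STAB} and \ref{L-Z} show that $\sum_{k<n}z_{n,k}z_{n,k}^\T\to\rI$ and $\max_{k<n}|z_{n,k}|\to0$ in probability. Thus $\sum_{k<n}|z_{n,k}|^a\to0$ in probability, which gives the conditional Lindeberg condition. Stopping before $\sum_k|z_{n,k}|^2$ exceeds $p+3$ makes the array square integrable, and changes it only with vanishing probability. A square integrable martingale array which satisfies the conditional Lindeberg condition, and whose conditional covariance tends in probability to $\rI$, converges in law to $\cN(0,\rI)$; see \cite[Corollary 3.1]{HH} and the remarks following it.

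In particular $M_n=O_P(\sqrt n)$. By \eqref{NORMAL} and \eqref{BN}, $H_nc_n=\sum_{k<n}Z_kV_{k+1}+o_P(\sqrt{\cI_n})$. We conclude that
\begin{equation}\label{JOINT}
\begin{pmatrix}\sqrt n\,G_n^{-1/2}m_n\\ \sqrt{\cI_n}\,c_n\end{pmatrix}\liml\cN(0,\rI).
\end{equation}
It follows that $\wt\vartheta_n=O_P(\cI_n^{-1/2})$. The map \eqref{EST} is polynomial and sends $\vartheta$ to $(\theta,\rho)$, so $\wh\theta_n-\theta$ obeys the same bound.
\end{proof}

\section*{Appendix C}
\begin{center}{\small PROOFS OF THE DURBIN-WATSON RESULTS}\end{center}
\setcounter{section}{3}\setcounter{equation}{0}

Let $\theta'$ be any random vector with $\theta'-\theta=O_P(\cI_n^{-1/2})$. Write $\veps_k'=\veps_k(\theta')=\veps_k-\varphi_{k-1}^\T(\theta'-\theta)$ and $J_n=\sum_{k=0}^n(\veps_k')^2$. By \eqref{NOISE} and \eqref{ST2},
\begin{equation}\label{JN}
J_n=\frac{n\sigma^2}{1-\rho^2}(1+o_P(1)).
\end{equation}
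For every $t$, expanding the numerator of $D_n(\theta')$ gives
$$J_n\bigl(D_n(\theta')-2(1-t)\bigr)=-2\sum_{k<n}\veps_k'(\veps_{k+1}'-t\veps_k')-(\veps_0')^2+(2t-1)(\veps_n')^2.$$
The variable $\veps_n$ is bounded in $L^2$, and $\varphi_{n-1}=O_P(\sqrt{\log n})$ by \eqref{PSI} and Lemma \ref{L-GROW}. Hence $\veps_0'$ and $\veps_n'$ are $O_P(1)$, which is the reason why no fourth moment is needed. Uniformly in $|t|\leq1$, we obtain
\begin{equation}\label{DWID}
D_n(\theta')-2(1-t)=-\frac2{J_n}\sum_{k<n}\veps_k'(\veps_{k+1}'-t\veps_k')+O_P\Bigl(\frac1n\Bigr).
\end{equation}

We also need an algebraic remark. For $\delta\in\dR^p$, set $\delta_0=\delta_{p+1}=0$. Then
\begin{equation}\label{KERNEL}
\delta^\T(\varphi_k-t\varphi_{k-1})=f^\T\psi_k,\qquad\text{where }f_j=\delta_{j+1}-t\delta_j\quad(0\leq j\leq p).
\end{equation}
The map $\delta\mapsto f$ is a bijection from $\dR^p$ onto the hyperplane $w(t)^\T f=0$, and its inverse is bounded uniformly in $|t|\leq1$.

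\begin{proof}[Proof of Theorem \ref{T-DW}]
The eigenvalues of $G_n$ lie between a positive constant and $1$. The upper bound on $s_n^2\cI_n$ follows from $\cI_n\leq Cn$. If $|h||u|\leq1/2$, the second term of \eqref{DEFS} is at least $1/(4\cI_n)$. Otherwise $|h|$ and $|\rho|$ are bounded below, so that $\cI_n\asymp n$ and the first term is of order $1/\cI_n$. This proves the lower bound.

Take $\theta'=\wh\theta_n$, $\delta=\wh\theta_n-\theta$, $t=\rho$ and $w=w(\rho)$, and let $f$ be given by \eqref{KERNEL}. Then $\veps_{k+1}'-\rho\veps_k'=V_{k+1}-f^\T\psi_k$. Since $M_n=O_P(\sqrt n)$,
\begin{equation}\label{C1}
\sum_{k<n}\veps_k'(\veps_{k+1}'-\rho\veps_k')=\sum_{k<n}\veps_k(V_{k+1}-f^\T\psi_k)+O_P\Bigl(\sqrt{\frac n{\cI_n}}+\frac n{\cI_n}\Bigr).
\end{equation}
The normal equation says that $\sum_{k<n}\Phi_k(V_{k+1}-\wt\vartheta_n^\T\Phi_k)=\wt\vartheta_n-\wt\vartheta_0=O_P(1)$. Moreover, $\veps_k$ is a fixed bounded linear form in $\Phi_k$, and $\wt\vartheta_n^\T\Phi_k=(A_n-c_nu)^\T\psi_k+c_n\veps_k$. Therefore,
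\begin{equation}\label{C2}
\sum_{k<n}\veps_k(V_{k+1}-f^\T\psi_k)=(A_n-c_nu-f)^\T\sum_{k<n}\psi_k\veps_k+c_n\|\veps\|_n^2+O_P(1).
\end{equation}
By \eqref{EST} and \eqref{COORD}, the coordinate $j<p$ of $A_n-c_nu-f$ equals $-c_n\delta_j=O_P(1/\cI_n)$. As $w^\T f=0$ and $w_p=1$, its last coordinate is $w^\T(A_n-c_nu)+O_P(1/\cI_n)$. In addition, \eqref{NOISE}, \eqref{PSI} and $\veps_k^\circ=u^\T v_k+\rho^{p+1}\veps^\circ_{k-p-1}$ give $n^{-1}\sum_{k<n}\psi_k\veps_k=\sigma^2u+o_P(1)$. Combining these facts with \eqref{JN}, \eqref{DWID}, \eqref{C1} and \eqref{C2}, we find
$$-\tfrac12(\wh D_n-D)=c_n+h^\T(A_n-c_nu)+o_P(\cI_n^{-1/2}).$$
By \eqref{NORMAL} and \eqref{BN}, $A_n-c_nu=m_n-c_nG_nu+o_P(n^{-1/2})$. Hence
$$-\tfrac12(\wh D_n-D)=h^\T m_n+(1-h^\T G_nu)c_n+o_P(s_n).$$
After division by $s_n$, the leading term is the scalar product of the vector in \eqref{JOINT} with a deterministic unit vector. It thus converges in law to $\cN(0,1)$. The sequence of configurations being arbitrary and the limit law continuous, this proves \eqref{MAIN}.

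Finally, $\wh h_n-h$, $\wh u_n-u$ and $n\wh\sigma_n^2P_n^{-1}-G_n$ tend to zero in probability, and $\wh\sigma_n^2\cI_n/H_n$ tends to one. So $\wh s_n^{\,2}-s_n^2=o_P(1/n+1/\cI_n)=o_P(s_n^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-TEST}]
Let $\rho_0$ depend on $n$, and pass to a subsequence on which $(\rho-\rho_0)/s_n$ has a limit in $[-\infty,\infty]$. We have
$$T_n(\rho_0)=\frac{s_n^2}{\wh s_n^{\,2}}\Bigl(\frac{D-\wh D_n}{2s_n}+\frac{\rho-\rho_0}{s_n}\Bigr)^2.$$
By Theorem \ref{T-DW}, the two probabilities in the statement have the same limit. The last assertion follows from $s_n^{-2}\asymp\cI_n$ and \eqref{ORDER}.
\end{proof}

\section*{Appendix D}
\begin{center}{\small PROOFS OF THE OPTIMALITY RESULTS}\end{center}
\setcounter{section}{4}\setcounter{equation}{0}

For any controller and any $(\theta',t)$, we have $X_{k+1}-U_k-\vartheta(\theta',t)^\T\Phi_k=\veps_{k+1}(\theta')-t\veps_k(\theta')$. If $f$ is associated with $\delta=\theta'-\theta$ by \eqref{KERNEL}, we also have the identity of linear forms
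\begin{equation}\label{SHIFT}
(\vartheta(\theta',t)-\vartheta)^\T\Phi_k=(t-\rho)(W_k+u^\T\psi_k)+f^\T\psi_k.
\end{equation}
We shall use repeatedly that
\begin{equation}\label{POLY}
\begin{split}
(\rho-t)\,w(t)^\T u&=\rho^{p+1}-t^{p+1},\\
\rho^{p+2}-t^{p+2}&=t(\rho^{p+1}-t^{p+1})+\rho^{p+1}(\rho-t).
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem \ref{T-K}]
By \eqref{IDENT}, $n|G_nu-u|^2\leq\cI_n$. Hence $\cJ_n(t)\asymp\cI_n+n(w(t)^\T u)^2$. Together with \eqref{ORDER} and \eqref{POLY}, this gives
\begin{equation}\label{EQUIV}
(\rho-t)^2\cJ_n(t)\asymp d_n(\rho,t)^2.
\end{equation}
Insert \eqref{SHIFT} in the quadratic form \eqref{FORM} and minimize over the hyperplane $w(t)^\T f=0$. We obtain the exact formula
$$\wh\sigma_n^2K_n(t)=H_n(c_n+\rho-t)^2+\frac{\bigl[w(t)^\T\bigl(m_n+(\rho-t)(u+b_n)\bigr)\bigr]^2}{w(t)^\T P_n^{-1}w(t)}.$$
Define two vectors of $\dR^2$ by
$$\Xi_n(t)=\Bigl(\sqrt{\cI_n}\,c_n,\ \frac{\sqrt n\,w(t)^\T m_n}{\sqrt{w(t)^\T G_nw(t)}}\Bigr),\qquad
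\Lambda_n(t)=\Bigl(\sqrt{\cI_n},\ \frac{\sqrt n\,w(t)^\T G_nu}{\sqrt{w(t)^\T G_nw(t)}}\Bigr).$$
Then $|\Lambda_n(t)|^2=\cJ_n(t)$. By \eqref{JOINT}, $\sup_{|t|\leq1}|\Xi_n(t)|=O_P(1)$, and $\Xi_n(t_n)\liml\cN(0,\rI)$ for every deterministic sequence $(t_n)$ in $[-1,1]$. Lemma \ref{L-KEY} and \eqref{BN} show that, uniformly in $|t|\leq1$,
\begin{equation}\label{KEXP}
K_n(t)=\bigl|\Xi_n(t)+(\rho-t)\Lambda_n(t)+o_P(1)\bigl(1+d_n(\rho,t)\bigr)\bigr|^2.
\end{equation}
It remains to take $t=\rho_0$ and to pass to a subsequence on which $(\rho-\rho_0)\Lambda_n(\rho_0)$ either converges or tends to infinity in norm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-STAR}]
We have $K_n(\rho_n^*)\leq K_n(\rho)=O_P(1)$. By \eqref{KEXP} and \eqref{EQUIV}, this implies
\begin{equation}\label{TIGHT}
d_n(\rho,\rho_n^*)=O_P(1).
\end{equation}
In particular, $|\rho_n^*|<1$ with probability tending to one. By \eqref{FORM}, Lemma \ref{L-KEY} and $b_n=O_P(1)$, we have $S_n^{-1}=O_P(1/\cI_n)$. Hence $\vartheta(\theta_n^*,\rho_n^*)-\wh\vartheta_n=O_P(\cI_n^{-1/2})$, and the polynomial map \eqref{EST} gives $\theta_n^*-\theta=O_P(\cI_n^{-1/2})$.

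Up to a term which does not depend on $(\theta',t)$, the quadratic form in \eqref{DEFK} equals
$$\sum_{k<n}\bigl(\veps_{k+1}(\theta')-t\veps_k(\theta')\bigr)^2+|\vartheta(\theta',t)-\wh\vartheta_0|^2.$$
Its derivative in $t$ vanishes at an interior minimum. So the sum in \eqref{DWID} is $O_P(1)$ at $(\theta_n^*,\rho_n^*)$, and
$$D_n^*=2(1-\rho_n^*)+O_P(1/n).$$
It is therefore enough to prove the three statements with $\rho_n^*$ in place of $1-D_n^*/2$.

(i) The first claim is \eqref{TIGHT}. Since $p^*$ is odd, $|\rho^{p^*}-t^{p^*}|\geq2^{1-p^*}|\rho-t|^{p^*}$, and \eqref{RATE} follows.

(ii) Here $\cJ_n(t)\asymp n$, so that $\rho_n^*-\rho=O_P(n^{-1/2})$. For every fixed $C$, \eqref{KEXP} gives
$$K_n(t)=|\Xi_n(\rho)+(\rho-t)\Lambda_n(\rho)|^2+o_P(1)$$
uniformly on $|t-\rho|\leq Cn^{-1/2}$. In the variable $z=|\Lambda_n(\rho)|(t-\rho)$, the leading term is $(z-Y_n)^2$ plus a term free of $z$, where $Y_n=\langle\Xi_n(\rho),\Lambda_n(\rho)\rangle/|\Lambda_n(\rho)|$. Both $Y_n$ and the minimizing value of $z$ are tight. Comparing the values of $K_n$ at these two points, we get
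$$\sqrt{\cJ_n(\rho)}\,(\rho_n^*-\rho)=Y_n+o_P(1)\liml\cN(0,1).$$
As $h$ is proportional to $w(\rho)$, the Cauchy-Schwarz inequality yields
$$1=(1-h^\T G_nu)+h^\T G_nu\leq s_n\sqrt{\cJ_n(\rho)}.$$

(iii) By \eqref{TIGHT}, $\sqrt n(\rho_n^*)^{p+1}$ is tight. We have $G_n\to\rI$ and $\cI_n=o(n^{1/(p+1)})$. On $|t|\leq Cn^{-1/(2p+2)}$, both $(\rho-t)\sqrt{\cI_n}$ and $(\rho-t)\sqrt n\,|G_nu-u|$ thus tend to zero uniformly. By \eqref{KEXP} and \eqref{POLY}, we have uniformly on this set
$$K_n(t)=\cI_nc_n^2+\bigl(\sqrt n\,m_{n,p}+y^{p+1}-\sqrt n\,t^{p+1}\bigr)^2+o_P(1).$$
As in (ii), $\sqrt n(\rho_n^*)^{p+1}$ differs by $o_P(1)$ from the projection of $\sqrt n\,m_{n,p}+y^{p+1}$ on the range of $t\mapsto t^{p+1}$. This range is $\dR$ for $p$ even and $[0,\infty)$ for $p$ odd. Finally, $\sqrt n\,m_{n,p}\liml\cN(0,1)$ by \eqref{JOINT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOW}]
Let $f=-(t-\rho)u+(0,\ldots,0,t^{p+1}-\rho^{p+1})^\T$. By \eqref{POLY}, $w(t)^\T f=0$. Hence \eqref{KERNEL} defines $\theta'=\theta+\delta$ with $|\delta|=O(|\rho-t|)$. For $\rho=0$, it is $\theta'=\theta-(t,\ldots,t^p)^\T$. With this choice, the right-hand side of \eqref{SHIFT} is
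$$\Delta_k=(t-\rho)W_k+(t^{p+1}-\rho^{p+1})X_{k-p}.$$
The controller is the same under both laws, so the likelihood ratio $\mathcal L_n=d\dP^n_{\theta',t}/d\dP^n_{\theta,\rho}$ satisfies
$$\log\mathcal L_n=\frac1{\sigma^2}\sum_{k<n}\Delta_kV_{k+1}-\frac{\|\Delta\|_n^2}{2\sigma^2}.$$
We work under $\dP^n_{\theta,\rho}$. Identity \eqref{WDEC} holds for any controller if $x_k+\pi_k$ is read as $X_k-V_k$ for $k\geq1$. By \eqref{BUDGET}, $\|W\|_n^2=O_P(n\rho^{2p+2}+E_n)$ and $\|X\|_n^2=O_P(n)$. It follows from \eqref{POLY} that $\|\Delta\|_n=O_P(d_n(\rho,t))$. Stopping the martingale before its predictable variation exceeds a large multiple of $d_n(\rho,t)^2$, and using Chebyshev's inequality, we obtain
$$\log\mathcal L_n=O_P\bigl(d_n(\rho,t)+d_n(\rho,t)^2\bigr).$$
The total variation distance equals $1-\dE[\min(1,\mathcal L_n)]$, which proves (i).

Under the assumptions of (ii), the sequence $\Delta_k-t^{p+1}V_{k-p}$ has norm $\|\cdot\|_n$ equal to $o_P(1)$. With $\lambda=|y|^{p+1}$, we therefore have $\|\Delta\|_n^2\to\sigma^2\lambda^2$ and $\max_{k<n}|\Delta_k|\to0$ in probability. The martingale central limit theorem used in Appendix B gives
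$$\mathcal L_n\liml\mathcal L_\infty=\exp(\lambda N-\lambda^2/2).$$
For any $c>0$, a test of level $\alpha_n$ has power at most
$$c\alpha_n+\dE[(\mathcal L_n-c)_+]=c\alpha_n+1-\dE[\min(\mathcal L_n,c)].$$
The upper limit of the right-hand side is at most $c\alpha+\dE[(\mathcal L_\infty-c)_+]$. For $c=\exp(\lambda z_\alpha-\lambda^2/2)$, this equals $\dE[\mathcal L_\infty\mathbf 1_{\{N>z_\alpha\}}]=\dP(N+\lambda>z_\alpha)$, which proves (ii).
\end{proof}

\end{document}
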